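\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}

\title{\LARGE\bf The Cost of Ignoring a Few Extreme Opinions:\\ Consensus Time Under Heterogeneous Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider opinion dynamics on an undirected network of $n$ nodes, where node $i$ discards up to $t_i$ extreme opinions on each side of its own before averaging. Sundaram showed that consensus is guaranteed exactly when the network is robust. We study how long consensus takes in terms of the total threshold $K=\sum_i t_i$. For each fixed $K\ge1$, we construct robust networks that need $\Omega(n^{K+2})$ steps to halve the spread of opinions, under every rule that weights a node's retained neighbors equally. For the lazy averaging rule and each fixed $K\ge5$, the construction is optimal, including its leading constant: the worst-case time to shrink the spread by a factor $\eps\le 1/2$ is
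\[
(8+o(1))\Big(\frac{n}{K+2}\Big)^{K+2}\ln\frac1\eps .
\]
We also give networks on which independent random thresholds yield consensus with high probability, but only after superpolynomial time from the worst initial opinions. In Sundaram's three random graph models (with undirected edges), by contrast, the lazy rule halves the spread in $O(n^2\ln^2 n)$ steps with high probability.
\end{abstract}

\section{Introduction}

A guarantee that a population eventually agrees is informative only if agreement comes within a reasonable time. For repeated averaging, this time depends strongly on whether influence is mutual. Agreement can take exponentially long on directed networks, while it takes polynomial time when relationships are reciprocal and all neighbors are treated alike.

The reciprocal case of DeGroot's model \cite{DeGroot} is well understood through its connection with random walks. Landau and Odlyzko \cite{LO} showed that the worst-case relaxation time on $n$ nodes has order $n^3$, and Aksoy et al.\ \cite{ACTT} found the constant. Convergence to a stubborn node is governed by hitting times, whose maximum is $(4/27+o(1))n^3$ and is attained on a lollipop graph \cite{BW}. Exponential times return if the graph is changed adversarially from step to step; see \cite{AKL}, and the result of Cao, Spielman and Morse proved in \cite{OT}.

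A different line of work lets each node discard the most extreme opinions that it hears. Such rules were analyzed, with a common threshold, as a defense against faulty nodes \cite{LZKS,VTL,ZFS}. Sundaram \cite{Sun} gave each node its own threshold, characterized consensus by a robustness condition, and verified that condition in three random graph models. Those results are qualitative. The underlying convergence argument \cite{LZKS} gives a time of $n^{O(n)}$ when the weights are at least of order $1/n$, however few nodes filter. One might hope that a network of ordinary averaging nodes with a handful of filtering ones would retain something close to the cubic bound.

In this paper, we show that it does not: each further unit of threshold can cost a factor of order $n$. Let $K$ be the sum of all thresholds. Our contributions are as follows. We first construct robust undirected networks with consensus time $\Omega(n^{K+2})$ for each fixed $K\ge1$, under any rule that weights retained neighbors equally (Theorem~\ref{thm:lower}). We then prove a matching upper bound, with the same leading constant, for the lazy rule on all robust undirected networks when $K\ge5$ (Theorem~\ref{thm:upper}). For networks with a stubborn node, the order $n^{K+2}$ is exact for every fixed $K\ge1$, under the usual equal-weight rule as well (Theorem~\ref{thm:stubborn}). Finally, we turn to the random thresholds of \cite{Sun}. They do not prevent superpolynomial delays on general networks (Theorem~\ref{thm:random}), but on the random graphs of \cite{Sun} the lazy rule converges in polynomial time (Theorem~\ref{thm:fast}). We know of no earlier bounds on consensus time in terms of the total threshold.

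\subsection*{Notation and Definitions}

A network is a connected simple undirected graph $\cG=\{\cV,\mathcal E\}$ on $n\ge2$ nodes, with an integer threshold $t_i\ge0$ at each node $i$. Node $i$ has neighbor set $\cN_i$ and degree $d_i$, and is {\it stubborn} if $t_i\ge d_i$. The {\it total threshold} is $K=\sum_i t_i$. The {\it spread} of $x\in\mathbb R^{\cV}$ is $\sigma(x)=\max_i x_i-\min_i x_i$. Vector inequalities are componentwise, scalars are identified with constant vectors, and $s^+=\max\{s,0\}$. An event holds {\it a.a.s.} if its probability tends to $1$ as $n\to\infty$.

\section{Filtering-Based Dynamics and Their Consensus Time}

At time-step $k$, node $i$ holds an opinion $x_i[k]$. Among the neighbors with strictly larger opinions, it discards the $t_i$ with the largest ones (or all of them, if there are fewer). It does the same on the lower side. The remaining neighbors form its {\it moderate} set $\cM_i$, and it updates by
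\begin{equation}\label{eq:dyn}
x_i[k+1]=x_i[k]+h_i[k]\,L_i(x[k]),\qquad L_i(x)=\sum_{j\in\cM_i}(x_j-x_i),
\end{equation}
where $h_i[k]>0$ and $h_i[k]\,|\cM_i|\le1$. We call any way of choosing these step sizes, adaptive or not, an {\it impartial rule}. Two examples are the {\it equal-weight rule} $h_i=1/(1+|\cM_i|)$ and the {\it lazy rule} $h_i=1/(2d_i)$. Both belong to the class studied in \cite{Sun}. That class also allows unequal weights on the moderate neighbors. We exclude these, since they can make even a path exponentially slow without any filtering.

Under \eqref{eq:dyn}, the largest opinion never increases and the smallest never decreases.

\begin{definition}
For $0<\eps\le1/2$, the {\bf consensus time} $T_\eps$ is the least $k$ such that $\sigma(x[k])\le\eps\,\sigma(x[0])$ for all initial opinions $x[0]$.
\end{definition}

\begin{definition}
A nonempty set $\cS\subseteq\cV$ is {\bf closed} if $|\cN_i\setminus\cS|\le t_i$ for all $i\in\cS$. The network is {\bf robust} if any two closed sets intersect.
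\end{definition}

This is the $(\mathcal T+1)$-robustness that characterizes consensus in \cite[Theorem~1]{Sun}.

If the neighbors of $i$ have opinions $\xi_1\le\dots\le\xi_{d_i}$, then
\begin{equation}\label{eq:L}
L_i(x)=\sum_{m\le d_i-t_i}(\xi_m-x_i)^+-\sum_{m>t_i}(x_i-\xi_m)^+ .
\end{equation}
Thus $L_i$ is nondecreasing in each neighbor's opinion, and is continuous and piecewise linear in $x_i$ with slopes in $[-d_i,0]$. Also $L_i(ax+b)=aL_i(x)$ for all real $a,b$. Define
\[
P_i(x)=x_i+\frac{L_i(x)}{d_i},\qquad F(x)=\frac{x+P(x)}2,
\]
so that $F$ is one step of the lazy rule. Both maps preserve order and commute with adding constants, and hence are nonexpansive in the maximum norm. Other impartial rules need not preserve order, but they obey the following comparison principle.

\begin{lemma}\label{lem:comp}
Under any impartial rule, if $x[k]\le y$ and $L_i(y)\le0$, then $x_i[k+1]\le y_i$. If in addition $h_i[k]\ge1/(2d_i)$, then $x_i[k+1]\le F_i(y)$. Symmetrically, if $x[k]\ge y$ and $L_i(y)\ge0$, then $x_i[k+1]\ge y_i$.
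\end{lemma}

\begin{proof}
Write $x=x[k]$, $d=d_i$ and $t=t_i$. If $L_i(x)\le0$, then $x_i[k+1]\le x_i\le y_i$, and under the additional assumption $x_i[k+1]\le F_i(x)\le F_i(y)$.

Suppose $L_i(x)>0$. The moderate opinions are then $\xi_{p+1},\dots,\xi_{d-t}$ for some $p\le t$, and $x_i[k+1]$ is at most their average $\bar\xi$. Let $\psi(s)$ be the right side of \eqref{eq:L} with $x_i$ replaced by $s$. For $s<\bar\xi\le\xi_{d-t}$, the terms with $m>d-t$ vanish, so
\[
\psi(s)\ge\sum_{p<m\le d-t}(\xi_m-s)>0 .
\]
At $s=P_i(y)\le y_i$, monotonicity and the slope bound give $\psi(s)\le L_i(y)+d(y_i-s)=0$. Hence $\bar\xi\le P_i(y)\le F_i(y)\le y_i$. The last claim follows by changing signs.
\end{proof}

We also use a theorem of Baillon and Bruck \cite{BB} (see also \cite[Theorem~1]{CSV}). If $P$ is a nonexpansive self-map of a convex set $C$ in a normed space and $x[k+1]=(x[k]+P(x[k]))/2$ with $x[0]\in C$, then $\|x[k]-P(x[k])\|\le 2\operatorname{diam}(C)/\sqrt{\pi k}$. Taking $C=[\min_i x_i[0],\max_i x_i[0]]^{\cV}$ gives the following.

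\begin{lemma}[\cite{BB}]\label{lem:BB}
Under the lazy rule, $\|x[k+1]-x[k]\|_\infty\le\sigma(x[0])/\sqrt k$ for all $k\ge1$.
\end{lemma}

\section{Networks in Which a Few Filtering Nodes Delay Consensus}

A node with two neighbors and threshold $1$ does not move while its opinion lies between theirs. If it agrees with one neighbor, it pulls on the other without being pulled back. We attach $K-1$ such nodes to the lollipop graph of \cite{BW}, in positions where their effects multiply.

\begin{theorem}\label{thm:lower}
Let $K\ge1$, $n\ge2K+4$ and $\rho=\lfloor n/(K+2)\rfloor$. There is a robust network on $n$ nodes, with $K$ thresholds equal to $1$ and all others $0$, on which every impartial rule has
\[
T_\eps\ge\big(4\rho^2(\rho^K-1)-1\big)\ln(1/\eps).
\]
For the lazy rule, the factor $4$ can be replaced by $8$.
\end{theorem}

\begin{proof}
Put $R=\rho-1$ and $c=n-K\rho\ge2\rho$. Take a path $u_0,u_1,\dots,u_{KR}$, and $c$ further {\it clique nodes} adjacent to each other and to $u_0$. For $1\le m\le K-1$, add a node $f_m$ adjacent to $u_0$ and $u_{mR}$. This gives $c+K\rho=n$ nodes. Assign threshold $1$ to each $f_m$ and to $u_{KR}$, which is then stubborn.

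A closed set that contains $f_m$ contains one of its two neighbors, and both have threshold $0$. A closed set that contains a node of threshold $0$ contains all of its neighbors. The nodes of threshold $0$ induce a connected graph, so every closed set contains $u_{KR}$. The network is therefore robust.

Let $g_m=c^2\rho^{m-1}$ and
\[
Z=R(g_1+\dots+g_K)=c^2(\rho^K-1)\ge4\rho^2(\rho^K-1).
\]
Define $y$ to be $Z+c$ at the clique nodes, and $Z$ at $u_0$ and at each $f_m$. Along the path, let $y$ drop by $g_m$ on each edge between $u_{(m-1)R}$ and $u_{mR}$, so that it ends at $0$. Then $L_{u_0}(y)=c^2-g_1=0$, and for $1\le m<K$,
\[
L_{u_{mR}}(y)=g_m-g_{m+1}+(Z-y_{u_{mR}})\ge g_m-g_{m+1}+Rg_m=0 .
\]
At the other path nodes and at each $f_m$, we have $L_i(y)=0$. At a clique node, $L_i(y)=-c=-d_i$.

Let $\beta=1/2$ for the lazy rule and $\beta=1$ in general, so that $h_i[k]d_i\le\beta$ at the clique nodes. Start from $x[0]=y$, and put $\theta=1-\beta/Z$. We claim that $x[k]\ge\theta^ky$ for all $k$. Except at the clique nodes, the inductive step follows from Lemma~\ref{lem:comp} and $y\ge0$. A clique node takes a convex combination of its own and all neighboring opinions, so
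\[
x_i[k+1]\ge\theta^k\big(y_i+h_i[k]L_i(y)\big)\ge\theta^k(y_i-\beta)\ge\theta^{k+1}y_i .
\]
This proves the claim. Since $u_{KR}$ stays at $0$, we get $\sigma(x[k])\ge\theta^k\sigma(x[0])$. The theorem follows from $1/\ln(1/\theta)\ge Z/\beta-1$.
\end{proof}

For fixed $K$, the bound for the lazy rule is $(8+o(1))(n/(K+2))^{K+2}\ln(1/\eps)$. The bound is superpolynomial whenever $K\to\infty$, however slowly. Stubbornness is not essential: the proof is unchanged if $u_{KR}$ is given a new pendant neighbor with threshold $0$ and opinion $0$.

\section{Matching Upper Bounds for Robust Networks}

Throughout this section, the network is robust and $K\ge1$. We first bound how fast the opinions in a set are pulled down when the opinions outside it stay low. We then use Lemma~\ref{lem:BB} to show that the outside opinions do stay low for long enough.

\begin{definition}
A set of nodes is {\bf heavy} if it contains a closed set or contains every node of positive threshold. Otherwise it is {\bf light}.
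\end{definition}

The thresholds in a light set sum to at most $K-1$.

\begin{lemma}\label{lem:pivot}
For every $x\in\mathbb R^{\cV}$, there is a $b$ such that $\{i:x_i>b\}$ and $\{i:x_i<b\}$ are both light.
\end{lemma}

\begin{proof}
Every closed set contains a node of positive threshold, since otherwise it would have no outside neighbors and would equal $\cV$. Together with robustness, this shows that any two heavy sets intersect. Take the least $b$ for which $\{i:x_i\le b\}$ is heavy.
\end{proof}

Let $H=\min\{H_1,H_2\}$, where
\[
H_1=n^2\Big(2+\frac nK\Big)^K,\qquad
H_2=\max_{0\le u\le n}\big((n-u)^2+2n(\sqrt n+K)\big)\Big(2+\frac{u+\sqrt n}K\Big)^K .
\]
The function $(n-u)^2(u/K)^K$ is largest on $[0,n]$ at $u=Kn/(K+2)$. Hence, for fixed $K$,
\begin{equation}\label{eq:H}
H_2=(4+o(1))\Big(\frac n{K+2}\Big)^{K+2}.
\end{equation}
Given $0<\delta\le1/4$, we set
\[
\gamma=\delta/n^3,\qquad \tau=1/\gamma+2e^{2\delta}H,\qquad k_0=\lceil 2\gamma^{-1}\ln(\gamma\tau)\rceil .
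\]

\begin{lemma}\label{lem:static}
For every nonempty light set $\cS$, there is a vector $w$ with $1/(\gamma\tau)\le w\le1$, such that $w_i=1$ for $i\notin\cS$ and $F_i(w)=(1+\gamma)w_i$ for $i\in\cS$.
\end{lemma}

\begin{proof}
Consider the map that sends $w$ to the vector equal to $F(w)/(1+\gamma)$ on $\cS$ and to $1$ elsewhere. It is a contraction of $[0,1]^{\cV}$. Let $w$ be its fixed point. On $\cS$ we have $w_i<1$ and $L_i(w)=2\gamma d_iw_i$. It remains to bound $\mu=\min_iw_i$ from below. As in \cite{LO,HT}, we sort the nodes and examine the resulting cuts.

Number the nodes so that $w_1\le\dots\le w_n$. Then $\cS=\{1,\dots,m\}$ with $m<n$. Put $z_j=w_j-\mu$ and $\nu=\sum_{i\in\cV}d_i\le n^2$. For $i\in\cS$, let $I_i$ consist of the last $t_i$ neighbors of $i$ that come after $i$ (or all such neighbors, if there are fewer). Discarding lower opinions only increases $L_i$, so
\begin{equation}\label{eq:oneside}
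2\gamma d_iw_i=L_i(w)\ge\sum_{l\in\cN_i\setminus I_i}(w_l-w_i).
\end{equation}
Let $a_l$ be the number of $i\in\cS$ with $l\in I_i$, so that $\sum_la_l\le K-1$. For $j\le m$, let $e_j$ be the number of pairs $i\le j<l$ with $l\in\cN_i\setminus I_i$. The set $\{1,\dots,j\}$ is not closed, so $e_j\ge1$.

Sum \eqref{eq:oneside} over $i\le j$. On the right, an edge $\{i,l\}$ with $i<l\le j$ cancels unless $l\in I_i$, in which case it contributes $w_i-w_l\ge-z_l$. Each pair counted by $e_j$ contributes at least $z_{j+1}-z_j$. Thus
\[
e_j(z_{j+1}-z_j)\le2\gamma\nu(\mu+z_j)+\sum_{l\le j}a_lz_l .
\]
Define $\zeta_1=0$ and $\zeta_{j+1}=\zeta_j+(1+\sum_{l\le j}a_l\zeta_l)/e_j$. Since $2\gamma\nu/e_j\le2\delta/n$, induction gives $z_j\le2\gamma\nu\mu(1+2\delta/n)^j\zeta_j$. In particular,
\begin{equation}\label{eq:mu}
1-\mu=z_{m+1}\le2e^{2\delta}\gamma\mu\,\nu\zeta_{m+1}.
\end{equation}

To bound $\zeta_{m+1}$, list each $l\le m$ exactly $a_l$ times, and pad the list with copies of $m+1$ to obtain $l_1\le\dots\le l_K=m+1$. Put $l_0=1$ and
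\[
R_s=\sum_{l_{s-1}\le j<l_s}\frac1{e_j},\qquad J_s=1+\zeta_{l_1}+\dots+\zeta_{l_s},\qquad J_0=1 .
\]
The recurrence gives $\zeta_{l_s}=\zeta_{l_{s-1}}+R_sJ_{s-1}\le(1+R_s)J_{s-1}$, and so $J_s\le(2+R_s)J_{s-1}$. Writing $R=\sum_{j\le m}1/e_j\le n$, the AM--GM inequality yields
\[
\zeta_{m+1}\le J_K\le\prod_{s=1}^K(2+R_s)\le(2+R/K)^K .
\]
Hence $\nu\zeta_{m+1}\le H_1$.

Next, let $u$ be the number of $j\le m$ with $e_j\le\sqrt n$. Then $R\le u+\sqrt n$. Each of these $u$ cuts is crossed by at most $\sqrt n+K$ edges. Together they split the ordering into $u+1$ nonempty intervals, which contain at most $\binom{n-u}2$ edges in total. Therefore $\nu\le(n-u)^2+2n(\sqrt n+K)$, and $\nu\zeta_{m+1}\le H_2$. Now \eqref{eq:mu} gives $1\le\mu(1+2e^{2\delta}\gamma H)=\mu\gamma\tau$.
\end{proof}

\begin{lemma}\label{lem:drain}
Consider an impartial rule with all $h_i[k]\ge1/(2d_i)$. Let $\cS$ be light, $M\ge0$ and $W\ge k_0$. Suppose that $x[0]\le b+M$, and that $x_i[k]\le b$ for all $i\notin\cS$ and $0\le k\le W$. Then
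\[
x[W]\le b+M(1-1/\tau)^{W-k_0}.
\]
\end{lemma}

\begin{proof}
The cases $M=0$ and $\cS=\emptyset$ are trivial, so we rescale to $b=0$ and $M=1$ and take $w$ from Lemma~\ref{lem:static}. We first show that
\[
x[k]\le1-w+(1+\gamma)^{-k}\qquad(0\le k\le W).
\]
This is clear for $k=0$, and outside $\cS$ for all $k\le W$. If it holds at time $k$ and $i\in\cS$, Lemma~\ref{lem:comp} gives $1-x_i[k+1]\ge(1+\gamma)w_i-(1+\gamma)^{-k}$. The left side is nonnegative, so the inequality remains true when the right side is divided by $1+\gamma$. This completes the induction.

Since $(1+\gamma)^{-k_0}\le1/(\gamma\tau)$, we have $x[k_0]\le y$, where $y=1-w+1/(\gamma\tau)$ lies in $[0,1]^{\cV}$. For $i\in\cS$,
\[
F_i(y)=y_i-\gamma w_i\le y_i-1/\tau\le(1-1/\tau)y_i .
\]
A second induction with Lemma~\ref{lem:comp} gives $x[k]\le(1-1/\tau)^{k-k_0}y$ for $k_0\le k\le W$.
\end{proof}

\begin{theorem}\label{thm:upper}
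Under the lazy rule, every robust network with total threshold $K\ge1$ satisfies
\[
T_\eps\le C\big(n^2(2+n/K)^K+K^2n^6\ln^2n\big)\ln(1/\eps),
\]
where $C$ is an absolute constant. For fixed $K\ge5$, the maximum of $T_\eps$ over all such networks on $n$ nodes equals
\[
(8+o(1))\Big(\frac n{K+2}\Big)^{K+2}\ln\frac1\eps
\]
as $n\to\infty$, uniformly in $0<\eps\le1/2$.
\end{theorem}

\begin{proof}
Under the lazy rule, $T_{\eps\eps'}\le T_\eps+T_{\eps'}$. Every $\eps\le1/2$ is a product of numbers in $[1/4,1/2]$, so it suffices to prove the upper bounds for $\eps$ in that interval. Normalize $\sigma(x[0])=1$, and put
\[
W=\lceil k_0/\delta\rceil,\qquad Q=\lceil(4W/\delta)^2\rceil,\qquad\theta=(1-1/\tau)^{W-k_0}.
\]

Consider a time $k\ge Q$ at which $\sigma=\sigma(x[k])\ge1/4$. By Lemma~\ref{lem:BB}, no opinion moves by more than $W/\sqrt Q\le\delta\sigma$ during the next $W$ steps. Take $b$ from Lemma~\ref{lem:pivot} for $x[k]$. The nodes outside the light set $\{i:x_i[k]>b\}$ stay at or below $b+\delta\sigma$ during these steps. By Lemma~\ref{lem:drain}, the largest opinion falls by at least
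\[
(1-\theta)\big(\max_ix_i[k]-b-\delta\sigma\big);
\]
this is trivially true if the expression is negative. Likewise, the smallest opinion rises by at least $(1-\theta)(b-\min_ix_i[k]-\delta\sigma)$. Adding the two,
\[
\sigma(x[k+W])\le\big(1-(1-2\delta)(1-\theta)\big)\,\sigma(x[k]).
\]

From $\theta\le(1+(W-k_0)/\tau)^{-1}$ and $k_0\le\delta W$, we get $W/(1-\theta)\le W+\tau/(1-\delta)$. Iterating the contraction therefore gives
\[
T_\eps\le Q+W+\frac{W\ln(1/\eps)}{(1-2\delta)(1-\theta)}\le\Big(\frac{\tau}{1-3\delta}+O(Q)\Big)\ln\frac1\eps .
\]
Since $\ln(\gamma\tau)=O(K\ln n)$, we have $Q=O(\delta^{-6}K^2n^6\ln^2n)$. Taking $\delta=1/4$ proves the first claim.

For fixed $K\ge5$ and fixed $\delta$, both $Q$ and $1/\gamma$ are $o(n^{K+2})$. By \eqref{eq:H}, the coefficient of $(n/(K+2))^{K+2}\ln(1/\eps)$ is then at most $8e^{2\delta}/(1-3\delta)+o(1)$. Letting $\delta\to0$ gives the upper bound in the second claim, and Theorem~\ref{thm:lower} gives the lower bound.
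\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:upper} also cover growing $K$. If $K\to\infty$ and $K=o(n)$, then $\ln n=o(K\ln(n/K))$, and the worst-case value of $T_{1/2}$ under the lazy rule is $(n/K)^{(1+o(1))K}$.

Laziness was needed only to keep the outside opinions in place. A stubborn node stays in place under any rule, which leads to the following result.

\begin{theorem}\label{thm:stubborn}
Fix $K\ge1$ and an impartial rule with all $h_i[k]\ge1/(2d_i)$, such as the equal-weight rule. The maximum of $T_\eps$ over robust networks on $n$ nodes that have total threshold $K$ and a stubborn node is $\Theta(n^{K+2}\ln(1/\eps))$.
\end{theorem}

\begin{proof}
The lower bound is Theorem~\ref{thm:lower}. If $v$ is stubborn, then $\{v\}$ is closed and $t_v\ge1$, so $\cV\setminus\{v\}$ is light. Take $\delta=1/4$, and apply Lemma~\ref{lem:drain} to $x$ with $b=x_v[0]$ and to $-x$ with $b=-x_v[0]$. This gives $\sigma(x[k])\le(1-1/\tau)^{k-k_0}\sigma(x[0])$ for $k\ge k_0$. Finally, $k_0\le2\tau+1$ and $\tau=O(n^{K+2})$.
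\end{proof}

\section{Consensus Time Under Randomly Chosen Thresholds}

The filtering nodes in Theorem~\ref{thm:lower} were placed with care. In \cite{Sun}, the thresholds are instead drawn independently from a distribution $q(\cdot)$. We now show that long delays persist when the graph must be fixed before the thresholds are drawn.

\begin{theorem}\label{thm:random}
Let $q(1)=\alpha$ and $q(0)=1-\alpha$, where $\alpha=\alpha(n)\le1/2$ and $\alpha n\to\infty$. There is a graph on at most $n$ nodes such that, with independent thresholds drawn from $q(\cdot)$, a.a.s.\ the network is robust and every impartial rule has
\[
T_{1/2}\ge\frac1{11}\exp\Big(\frac{\alpha n\ln(1/\alpha)}{16\ln n}\Big).
\]
\end{theorem}

\begin{proof}
Let $B=2+\lfloor2\ln n/\ln(1/\alpha)\rfloor$ and $m=\lfloor(n-1)/(2B+2)\rfloor$. For large $n$, we have $4\le B\le4\ln n/\ln(1/\alpha)$ and $mB\ge n/3$. Take {\it hubs} $u_0,\dots,u_{2m}$. For $1\le j\le2m$, add a {\it layer} of $B$ nodes, each adjacent to exactly $u_{j-1}$ and $u_j$.

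With probability at least $1-2mB\alpha^{B-1}\ge1-1/n$, every layer has at least two nodes of threshold $0$. Assume this. Every closed set contains a hub, since layer nodes have two neighbors and threshold at most $1$. If it contained one of two consecutive hubs but not the other, it would omit the nodes of threshold $0$ between them, leaving the first hub with two outside neighbors. So every closed set contains all hubs, and the network is robust.

Let $s_j$ be the number of nodes of threshold $1$ in layer $j$. By Chebyshev's inequality, a.a.s.\ both $\sum_{j\le m}s_j$ and $\sum_{j>m}s_j$ are at least $\alpha n/4$. Put $\lambda=\exp(1-\alpha n/(4B))$. Since $4e<11$, it suffices to show that $T_{1/2}\ge1/(4\lambda)$, and we may assume $\lambda<1$.

For $j\le m$, let $g_j=\exp((s_1+\dots+s_j)/B)$. Define $y$ to be $0$ at $u_m$ and at all nodes beyond it, and set $y_{u_{j-1}}=y_{u_j}+g_j$ for $j\le m$. In layer $j\le m$, give the nodes of threshold $1$ the value $y_{u_{j-1}}$, and give the others the average of their two hubs. Then $L_i(y)=0$ in these layers, and $L_i(y)\ge0$ wherever $y_i=0$. At a hub $u_j$ with $1\le j<m$ and threshold $t$,
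\[
2L_{u_j}(y)\ge(B-t)g_j-(B-t-s_{j+1})^+g_{j+1}\ge0,
\]
because $(B-t-s)^+\le(B-t)e^{-s/B}$. The only remaining node is $u_0$, and its neighbors have values at least $y_{u_0}-g_1\ge(1-\lambda)y_{u_0}$.

Let $x[0]$ be $1$ at the nodes before $u_m$ and $0$ elsewhere. By induction, $x[k]\ge(1-\lambda)^ky/y_{u_0}$: at $u_0$ the update is a convex combination, and elsewhere Lemma~\ref{lem:comp} applies. Hence $x_{u_0}[k]\ge1-k\lambda$. The same argument for $1-x$, from the other end, gives $x_{u_{2m}}[k]\le k\lambda$. So the spread exceeds $1/2$ while $k<1/(4\lambda)$.
\end{proof}

The choice $\alpha=1/\ln n$ satisfies the condition on $q(\cdot)$ in \cite[Theorem~2]{Sun}, and gives a time of $\exp(\Omega(n\ln\ln n/\ln^2n))$. Even $\ln^2n$ filtering nodes in expectation give $n^{\Omega(\ln n)}$.

\section{Consensus Time in Random Graphs}

We finish by showing that the random edges in the models of \cite{Sun} rule out such delays for the lazy rule. Fix integers $r\ge1$, $\bar r\ge0$ and $\ell\ge2$. Let
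\[
\omega=\ln n+(r-1)\ln\ln n+c(n),
\]
where $c(n)\to\infty$ and $c(n)=o(\ln\ln n)$. Let $\Gamma$ be either the Erd\H os--R\'enyi graph on $N=n$ nodes with edge probability $p=\omega/n$, or the random $\ell$-partite graph on $N=\ell n$ nodes with equal parts and $p=\omega/((\ell-1)n)$. Draw the thresholds independently from a distribution on $\{0,\dots,\bar r\}$ with $q(t)=O((\ln n)^{r-1-t})$ for $t\ge r$. With undirected edges, each network in \cite[Theorems~2--4]{Sun} contains such a $\Gamma$, in the last case by the coupling given there.

\begin{theorem}\label{thm:fast}
A.a.s., every graph $\cG\supseteq\Gamma$ on the same nodes has $T_\eps=O(\Delta^2\ln^2n\,\ln(1/\eps))$ under the lazy rule, where $\Delta$ is the maximum degree of $\cG$. For $\Gamma$ itself, a.a.s.\ $T_{1/2}=O(\ln^4n)$.
\end{theorem}

\begin{proof}
Let $d'_i$ denote degrees in $\Gamma$, and call $i$ {\it low} if $d_i'<D$, where $D\ge16$ is a constant chosen below. Call the other nodes {\it high}. For fixed $t$, we have $\mathbb P(d'_i\le t)=O((\ln n)^{t-r+1}e^{-c(n)}/n)$. Standard union bounds show that $\Gamma$ a.a.s.\ has the following properties.
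\begin{enumerate}
\item Every node has $t_i+1\le d'_i\le10\ln n$. The first inequality fails somewhere with probability $O(e^{-c(n)})$, and the second follows from Chernoff's bound.
\item No two low nodes are adjacent or share a neighbor. The expected number of such pairs is at most $N^2(p+Np^2)n^{-2+o(1)}=o(1)$.
\item Every set of $s\le N/\ln^3N$ nodes spans fewer than $2s$ edges. For a given $s\ge1$, this fails with probability at most $(eN/s)^s(esp/4)^{2s}=(O(1/\ln n))^s$.
\item Every set of $s$ nodes with $N/\ln^3N<s\le N/2$ has at least $(s\ln n)/4$ outgoing edges. Their number is binomial, with mean at least $(s\ln n)/2$; in the $\ell$-partite case there are at least $(1-1/\ell)s(N-s)$ possible outgoing edges. Each of the at most $(e\ln^3N)^s$ sets thus fails with probability at most $n^{-s/16}$.
\end{enumerate}

We claim that every set $\cS$ with $|\cS|\le N/2$ has at least $\phi\sum_{i\in\cS}d_i'$ outgoing edges, where $\phi=1/40$. It suffices to consider sets that are connected in $\Gamma$ and have at least two nodes. Large sets are covered by properties 1 and 4. In a small set, at least half of the nodes are high by property 2. Its degree sum is then at least $8|\cS|$, and property 3 gives the claim.

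Let $f\ge0$ be supported on at most $N/2$ nodes, and let $E_\Gamma(f)$ be the sum of $(f_i-f_j)^2$ over the edges of $\Gamma$. We use the usual Cheeger argument. Applying the claim to the level sets of $f^2$, and then the Cauchy--Schwarz inequality,
\[
\phi\sum_id'_if_i^2\le\sum_{\{i,j\}\in\Gamma}|f_i^2-f_j^2|\le\Big(2E_\Gamma(f)\sum_id_i'f_i^2\Big)^{1/2}.
\]
This gives the first of the two bounds
\[
E_\Gamma(f)\ge\frac{\phi^2D}2\sum_{i\text{ high}}f_i^2,\qquad
E_\Gamma(f)\ge(1-\beta)\sum_{i\text{ low}}(t_i+1)f_i^2-\frac1\beta\sum_{i\text{ high}}f_i^2,
\]
where $\beta=1/(4\bar r+4)$. The second follows from properties 1 and 2 by summing $(f_i-f_j)^2\ge(1-\beta)f_i^2-f_j^2/\beta$ over the edges at low nodes $i$. Combine the bounds with weights $\beta$ and $1-\beta$, and choose $D$ with $\beta\phi^2D/2-1/\beta\ge\bar r+1/2$. We obtain
\begin{equation}\label{eq:energy}
E_{\cG}(f)\ge E_\Gamma(f)\ge\sum_i(t_i+\tfrac12)f_i^2 .
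\end{equation}

Now run the lazy rule on $\cG$ with $\sigma(x[0])=1$. Put $W=\lceil4\Delta\ln(8N)\rceil$ and $Q=64W^2$. Let $b$ be a median of $x[Q]$, and let $\cS=\{i:x_i[Q]>b\}$. By Lemma~\ref{lem:BB}, the vector $f[k]=(x[Q+k]-b-1/8)^+$ is supported on $\cS$ for $0\le k\le W$. For $f\ge0$, we have $L_i(f)\le\sum_{j\in\cN_i}(f_j-f_i)+t_if_i$. Hence, on $\cS$,
\[
f[k+1]\le F(f[k])\le Af[k],
\]
where the $\cS\times\cS$ matrix $A$ has $A_{ii}=(d_i+t_i)/(2d_i)$, $A_{ij}=1/(2d_i)$ for $j\in\cN_i$, and zeros elsewhere.

The matrix $A$ is nonnegative and is self-adjoint for $\langle f,g\rangle=\sum_id_if_ig_i$. Its norm is therefore an eigenvalue with a nonnegative eigenvector $f$. By \eqref{eq:energy},
\[
\langle f,Af\rangle=\langle f,f\rangle-\tfrac12\Big(E_{\cG}(f)-\sum_it_if_i^2\Big)\le\Big(1-\frac1{4\Delta}\Big)\langle f,f\rangle .
\]
Thus $\|f[W]\|_\infty\le Ne^{-W/(4\Delta)}\le1/8$, so $x[Q+W]\le b+1/4$. Symmetrically, $x[Q+W]\ge b-1/4$. Hence $T_{1/2}\le Q+W$, and iterating proves the bound on $T_\eps$. The claim for $\Gamma$ follows from property 1.
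\end{proof}

\section{Summary and Future Work}

Robustness decides whether filtering dynamics reach consensus, but it does not give a polynomial bound on the time. On undirected networks, a fixed total threshold $K\ge1$ can force $\Omega(n^{K+2})$ steps under any impartial rule. For the lazy rule and $K\ge5$, our construction is asymptotically the slowest robust network. Long delays survive a random choice of thresholds, while the random edges in the models of \cite{Sun} remove them for the lazy rule.

Several cases remain open. For $1\le K\le4$ and networks without a stubborn node, our upper bound on $T_{1/2}$ is only $O(n^6\ln^2n)$, and we expect the true order to be $n^{K+2}$. For the equal-weight rule, we have matched the lower bound only in the presence of a stubborn node. It would also be interesting to know whether the factor $\ln n$ in the exponent of Theorem~\ref{thm:random} can be reduced.

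\end{document}
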